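# A Doubly Robust Test of Conditional Mean Independence That Is Efficient in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, Yang and Shao (2025) built a test of conditional mean independence (CMI) from a regression network and a conditional generator. They proved that it has correct asymptotic size and nontrivial power at distance $n^{-1/2}$ from the null. For a bounded response, we strengthen "nontrivial" to "optimal", with the same kind of networks and the same error rates. Our p-value obeys a finite-sample size bound at all levels. Against every fixed alternative, and in every direction of local departure of order $n^{-\alpha}$ with $\alpha<1/2$, it decays with the best exponent available to a test that knows the alternative. At $\alpha=1/2$, its efficiency tends to one in every direction as the level tends to zero. In that limit, the Neyman–Pearson power envelope is attainable uniformly over a set of directions if and only if the set has metric entropy $o(\varepsilon^{-2})$. The original kernel test has efficiency one only on a finite-dimensional set of directions, and its efficiency can be arbitrarily small elsewhere.

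## 1 Introduction

Deciding whether a group of covariates improves the prediction of a response is a basic step in variable selection and in the interpretation of fitted models. Given $n$ independent copies of $(X,Y,Z)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}\times\mathbb R^{d_Z}$, the question is formalized by the CMI hypothesis
$$H_0:\quad \mathbb E[Y|X,Z]=\mathbb E[Y|Z]\quad\text{a.s.}$$
In imaging problems, $X$ may be a region of an image, $Z$ the rest of the image, and $Y$ a label.

Zhang, Huang, Yang and Shao (2025), abbreviated ZHYS, estimate the law of $X$ given $Z$ by a generator and $\mathbb E[Y|Z]$ by a regression network. Suppose the two errors have orders $n^{-\alpha_1}$ and $n^{-\alpha_2}$ with $\alpha_1+\alpha_2>1/2$. Their main result (Theorems 6, 9 and 10 of the arXiv version) states that a bootstrap-calibrated kernel test has asymptotically exact size. Against a departure $n^{-\alpha}G(X,Z)$, its power tends to one if $\alpha<1/2$ and to a nontrivial limit if $\alpha=1/2$.

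This settles the rate but not the number of observations that are needed. We show that at small levels the kernel test can require arbitrarily many times the sample size of a test that knows $G$. Small levels are the relevant ones when many regions or features are screened. We then construct a test for which this ratio tends to one for every $G$.

### 1.1 Related literature

**Size with estimated nuisance functions.** Product-rate conditions for residual-based tests go back to Shah and Peters (2020). Their necessity in structure-agnostic estimation is studied by Balakrishnan et al. (2023), and Gu (2026) improves on them when the hypothesis class of the learner is accessible. He et al. (2025) analyze the effect of regression errors on kernel tests. Recent orthogonal kernel tests include Escanciano (2026) and Zhang, Yang and Shao (2026). The latter treat random objects and prove consistency and nontrivial power at the rate $n^{-1/2}$.

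**Optimal power.** Lundborg et al. (2024) learn a direction on one part of the sample, test it on another, and obtain minimax rates for CMI. For conditional independence, Niu et al. (2024) prove local optimality against generalized partially linear alternatives, whose direction is specified. We know of no CMI test that has been shown to attain the optimal constant in all directions at once.

**Efficiency of omnibus tests.** At a fixed level, a test can have appreciable local power in only finitely many orthogonal directions (Janssen, 2000). Omnibus tests are therefore compared at small levels, following Bahadur (1971) and Kallenberg (1983). Gregory (1980) studies quadratic statistics in this way. For goodness of fit, data-driven smooth tests are efficient in this sense (Inglot and Ledwina, 1996), and their gap to the power envelope, called the shortcoming, can vanish (Inglot et al., 2000). Burnashev (1979) treats the detection of an imprecisely known signal in white noise. We take our optimality criteria from this literature.

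**Testing by betting.** Our statistic is a mixture of products of nonnegative factors, as in Waudby-Smith and Ramdas (2024). The link between such factors and Kullback–Leibler (KL) projections is developed by Grünwald, de Heide and Koolen (2024) and Larsson et al. (2025). For a single bounded mean, the dual formula is due to Honda and Takemura (2010). Grünwald, Henzi and Lardy (2024) find growth-optimal factors for conditional independence when the law of $X$ given $Z$ is known. He and Sutherland (2026) and Reyero-Lobo et al. (2026) bound the size inflation of sequential conditional independence tests when that law is estimated, the latter in a doubly robust form.

### 1.2 Our contributions

We propose a test with the following properties.

1. **Size.** A finite-sample inequality controls the size at every level. It depends on the networks through the product of their errors. A bootstrap refinement has asymptotically exact size when $\alpha_1+\alpha_2>1/2$ (Theorem 4).
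2. **Fixed and intermediate alternatives.** The p-value equals $\exp\{-(1+o_p(1))nD\}$, where $D$ is the KL distance to the null. No test with the same size guarantee does better. For local departures, the whole trade-off between the two error exponents is optimal. These results need only $\alpha_1+\alpha_2>\alpha$ (Theorem 5).
3. **Contiguous alternatives.** The efficiency tends to one in every direction as the level decreases, under unknown heteroskedasticity (Theorem 6). An entropy condition is necessary and sufficient for attaining the envelope itself uniformly (Theorem 7).

We work with bounded kernels and a bounded response. This is the setting of Remark 5 of ZHYS, and it covers both of their data examples. Some restriction on $Y$ is needed for item 2, since otherwise $D$ is identically zero (compare Bahadur and Savage, 1956). Our local results also assume a nondegenerate conditional covariance.

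### 1.3 Organization and notations

Section 2 presents the population measure, the test and its theory. Section 3 compares the test with that of ZHYS, and Section 4 concludes. Proofs are in the Appendix.

Under every law considered, $Y$ lies in a known compact convex set $\mathcal Y$ with nonempty interior. We rescale so that its diameter is at most one. For a one-hot label, drop one coordinate and take $\mathcal Y$ to be the simplex.

Let $\mathcal K_X,\mathcal K_Z$ be Gaussian or Laplacian kernels with fixed bandwidths. Write $\mathbb H_X$ and $\mathbb H_0$ for the reproducing kernel Hilbert spaces of $\mathcal K_X$ and $\mathcal K_X\mathcal K_Z$, and put $\mathbb H=\mathbb H_0^{d_Y}$. The space $\mathbb H_0$ is separable and uniformly dense in the continuous functions vanishing at infinity (Sriperumbudur et al., 2011). For $f\in\mathbb H$, the reproducing property gives
$$\|f(x,z)\|_2\le\|f(\cdot,z)\|_{\mathbb H_X^{d_Y}}\le\|f\|_{\mathbb H}.\tag{1}$$

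We write $\tilde f=f-\mathbb E[f(X,Z)|Z]$, $g_Y(Z)=\mathbb E[Y|Z]$ and $g_X(Z)=\mathbb E[\mathcal K_X(X,\cdot)|Z]$. The standard normal distribution function is $\Phi$. Finally, $z_\gamma=\Phi^{-1}(1-\gamma)$ and $t_\gamma=\sqrt{2\log(1/\gamma)}$, so that $0\le t_\gamma-z_\gamma\to0$ as $\gamma\to0$.

## 2 Efficient Conditional Mean Independence Testing

### 2.1 Population measure and local information

We measure the departure of a law $P$ from CMI by
$$D(P)=\inf\{\mathrm{KL}(P\|Q):\ Q\text{ satisfies }H_0\}.$$
This quantity has a dual form that a generator can evaluate. Let $\mathcal W$ consist of the functions
$$w(x,y,z)=1+u(x,z)+f(x,z)^\top y,\qquad u\in\mathbb H_0,\ f\in\mathbb H,$$
whose infimum over $x$, $z$ and $y\in\mathcal Y$ is positive. Put $\bar w(y,z)=\mathbb E[w(X,y,z)|Z=z]$.

**Proposition 1.** *For every $P$, the infimum $D(P)$ is finite and is attained by a null law $Q$ with $Q_{XZ}=P_{XZ}$. In particular, $D(P)=0$ if and only if $H_0$ holds. Moreover,*
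$$D(P)=\sup_{w\in\mathcal W}\ \mathbb E_P\log\frac{w(X,Y,Z)}{\max_{y\in\mathcal Y}\bar w(y,Z)}.\tag{2}$$

For local alternatives, we fix the law of $(X,Z)$ and consider laws $P_n$ with
$$H_{1n}:\quad \mathbb E_{P_n}[Y|X,Z]=g(Z)+a_nG(X,Z),\qquad a_n=n^{-\alpha},\quad 0<\alpha\le\tfrac12 .$$
Here $G$ is bounded and is not a function of $Z$ alone. The matrix $\Omega_n=\operatorname{Var}_{P_n}(Y|X,Z)$ is assumed to converge in probability to some $\Omega(X,Z)$, with eigenvalues bounded away from zero uniformly. Apart from this last condition, $H_{1n}$ contains the local alternatives of ZHYS with bounded response, for which $\mathbb E[G|Z]=0$.

Let $\mathcal L$ be the Hilbert space of square-integrable $f(X,Z)\in\mathbb R^{d_Y}$ with $\mathbb E[f|Z]=0$, with inner product $\langle f,f'\rangle_\Omega=\mathbb E[f^\top\Omega f']$. Define
$$h(Z)=\mathbb E[\Omega^{-1}|Z]^{-1}\mathbb E[\Omega^{-1}G|Z],\qquad f_G=\Omega^{-1}(G-h),\qquad \mathcal I=\|f_G\|_\Omega^2>0 .$$
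Then $f_G$ is a bounded element of $\mathcal L$, and $\mathbb E[f^\top G]=\langle f,f_G\rangle_\Omega$ for all $f\in\mathcal L$. The number $\mathcal I$ is the efficient information of a partially linear model with regressor $G$ (Chamberlain, 1992). We call $\theta=f_G/\sqrt{\mathcal I}$ the *direction* of the alternative.

**Proposition 2.** *Under $H_{1n}$, we have $D(P_n)=(1+o(1))a_n^2\mathcal I/2$. There are null laws $Q_n$ with the same law of $(X,Z)$ and regression function $g+a_nh$ such that $\mathrm{KL}(P_n\|Q_n)=(1+o(1))D(P_n)$. If $\alpha=1/2$, every test of asymptotic level $\gamma$ under $Q_n$ has asymptotic power at most $\Phi(\sqrt{\mathcal I}-z_\gamma)$.*

### 2.2 Testing procedure

Train a generator and a $\mathcal Y$-valued regression network $\hat g_Y$ on $n_0=\lceil n/\log n\rceil$ observations. Let $\mathcal T$ denote the training data and the fitted networks. Index the other $N=n-n_0$ observations by $i=1,\dots,N$. For each $i$, draw $\hat X_i^{(1)},\dots,\hat X_i^{(M)}$ independently from the generator at $Z_i$.

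Fix a dense sequence $(f_j)$ of nonzero elements of $\mathbb H$, a uniformly dense sequence $(w_j)$ in $\mathcal W$, and weights $\pi_j>0$ that sum to one. Put $\eta=1/\log n$.

The first group of statistics is aimed at weak signals. Define the scores
$$s_i(f)=\Big\{f(X_i,Z_i)-\frac1M\sum_{m=1}^Mf(\hat X_i^{(m)},Z_i)\Big\}^\top\{Y_i-\hat g_Y(Z_i)\}.$$
For integers $1\le k\le\sqrt N/(4\|f_j\|_{\mathbb H})$, let
$$A_{jk}=\exp\{-\eta k^2\|f_j\|_{\mathbb H}^2\}\prod_{i=1}^N\Big\{1+\frac{k\,s_i(f_j)}{\sqrt N}\Big\}.$$
By (1), each factor in the product lies in $[1/2,3/2]$.

The second group is aimed at fixed alternatives and is based on (2). Put
$$\hat w_{ji}(y)=\frac1M\sum_{m=1}^Mw_j(\hat X_i^{(m)},y,Z_i),\qquad C_j=1+\frac{\sup_{y\in\mathcal Y,z}\|w_j(\cdot,y,z)-1\|_{\mathbb H_X}}{\inf w_j},$$
$$B_j=\exp\{-NC_j(2\eta+M^{-1/2})\}\prod_{i=1}^N\frac{w_j(X_i,Y_i,Z_i)}{\max_{y\in\mathcal Y}\hat w_{ji}(y)}.$$

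For a truncation level $J$, and with $\pi_{jk}=\pi_j/\{2k(k+1)\}$, the statistic and the p-value are
$$E_n=\sum_{j\le J}\Big\{\sum_k\pi_{jk}A_{jk}+\frac{\pi_j}2B_j\Big\},\qquad p_n=\min(1,1/E_n).$$
We reject when $p_n\le\gamma$. The procedure does not use the values of $\alpha$, $\alpha_1$ or $\alpha_2$, and it fits no model for $\Omega$.

To obtain exact size at a fixed level, draw independent standard normal multipliers $e_i$ and set
$$E_n^*=\sum_{j\le J}\sum_k\pi_{jk}\exp\Big\{\frac k{\sqrt N}\sum_ie_is_i(f_j)-\frac{k^2}{2N}\sum_is_i(f_j)^2\Big\},\qquad p_n^*=\mathbb P^*(E_n^*\ge E_n).$$
Here $\mathbb P^*$ refers to the multipliers only. Since $\mathbb E^*E_n^*\le1$, Markov's inequality gives $p_n^*\le p_n$. Every lower bound on power below therefore holds for $p_n^*$ as well.

### 2.3 Theoretical properties

Let $\hat g_X(z)$ be the mean of $\mathcal K_X(\hat X,\cdot)$ when $\hat X$ is drawn from the generator at $z$. The errors of the two networks are
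$$\delta_X^2=\int\|\hat g_X-g_X\|_{\mathbb H_X}^2\,dP_Z,\qquad \delta_Y^2=\int\|\hat g_Y-g_Y\|_2^2\,dP_Z .$$

**Assumption 3.** As $n\to\infty$, we have $M,J\to\infty$, $\delta_X=O_p(n_0^{-\alpha_1})$ and $\delta_Y=O_p(n_0^{-\alpha_2})$, where $\alpha_1,\alpha_2\in(0,1/2)$.

These are the error metrics and rates of ZHYS at training size $n_0$, required here only in probability. In particular, the generator need not be accurate in total variation or in KL divergence.

**Theorem 4.**

1. *Fix the networks and any $M,J\ge1$. For every null law of the test observations under which $\delta_X\le\eta$,*
$$\mathbb P(p_n\le\gamma\mid\mathcal T)\le\gamma e^{R_n}\quad\text{for all }\gamma\in(0,1),\qquad R_n=\tfrac14N\delta_X^2\delta_Y^2\log n .\tag{3}$$
2. *Under a fixed null law, suppose Assumption 3 holds with $\alpha_1+\alpha_2>1/2$. Then $\limsup_n\mathbb P(p_n\le\gamma)\le\gamma$. If $\tilde f^\top(Y-g_Y)$ has positive variance for some $f\in\mathbb H$, then $\mathbb P(p_n^*\le\gamma)\to\gamma$.*

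Inequality (3) stays informative when the product-rate condition fails. It gives size at most $\gamma^{1-o(1)}$ whenever $R_n=o(\log(1/\gamma))$.

We next turn to alternatives for which the result of ZHYS is consistency.

**Theorem 5.** *Suppose Assumption 3 holds. Let $P_n$ be either a fixed alternative or a sequence satisfying $H_{1n}$ with $\alpha<\min(1/2,\alpha_1+\alpha_2)$. Put $L_n=nD(P_n)$. Then $R_n=o_p(L_n)$, and the following hold.*

1. *$-L_n^{-1}\log p_n\to1$ in probability.*
2. *Under $H_{1n}$, for every $b\in(0,1)$,*
$$-L_n^{-1}\log\mathbb P\big(p_n>e^{-bL_n}\mid\mathcal T\big)\to(1-\sqrt b)^2\quad\text{in probability}.$$
3. *For any other p-value that satisfies item 1 of Theorem 4, the quantities in items 1 and 2 exceed these limits by at most $o_p(1)$. The same holds for any p-value, based on all $n$ observations, that is exactly valid for the null laws with the given law of $(X,Z)$. In both cases the competitor may be built with knowledge of $P_n$.*

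Thus the test is fully efficient in the sense of Bahadur at fixed alternatives, and in the intermediate sense at local ones. The next theorem covers the remaining case $\alpha=1/2$.

**Theorem 6.** *Suppose $H_{1n}$ holds with $\alpha=1/2$ and direction $\theta$, and Assumption 3 holds with $\alpha_1+\alpha_2>1/2$. There are numbers $\epsilon_\gamma$, depending only on $\gamma$ and tending to zero with $\gamma$, such that*
$$\liminf_n\mathbb P(p_n\le\gamma)\ge\Phi\Big((1-d_j^2)\sqrt{\mathcal I}-z_\gamma-\frac{\log(1/\pi_j)}{t_\gamma}-\epsilon_\gamma\Big)\tag{4}$$
*for every $j$ with $d_j:=\|\tilde f_j-\theta\|_\Omega\le1/2$. Consequently, for every $\theta$ and $\kappa>0$ there is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and all signal strengths $\mathcal I$,*
$$\liminf_n\mathbb P(p_n\le\gamma)\ge\Phi\big((1-\kappa)\sqrt{\mathcal I}-z_\gamma-\kappa\big).$$

For a given departure, $\mathcal I$ is proportional to the sample size. By Proposition 2, the sample size needed for a prescribed power is therefore $1+o(1)$ times the smallest possible one as $\gamma\to0$.

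One can ask for more, namely that the difference between the power and the envelope vanish. Fix a null law $P^0$ whose conditional covariance $\Omega$ has eigenvalues bounded away from zero, and under which Assumption 3 holds with $\alpha_1+\alpha_2>1/2$. Let $\Theta$ be a set of unit vectors of $\mathcal L$, each a bounded function, and let $\mathcal N(\varepsilon)$ be its covering number. The shortcoming of a family of tests $\varphi_{n,\gamma}$ is
$$S(\gamma)=\sup\Big\{\Phi(\sqrt{\mathcal I}-z_\gamma)-\liminf_n\mathbb E_{P_n}\varphi_{n,\gamma}\Big\}.$$
The supremum is over all sequences $H_{1n}$ with $\alpha=1/2$ and direction in $\Theta$ that have covariate law $P^0_{XZ}$ and limit covariance $\Omega$, and that satisfy Assumption 3. The signal strength is unrestricted.

**Theorem 7.**

1. *If $\varepsilon^2\log\mathcal N(\varepsilon)\to0$ as $\varepsilon\to0$, the weights $\pi_j$ can be chosen so that the proposed test has $S(\gamma)\le o(1)$ as $\gamma\to0$.*
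2. *Otherwise, $\limsup_{\gamma\to0}S(\gamma)>0$ for every family of tests with asymptotic level $\gamma$ under $P^0$.*

**Remark 8.** Suppose $(X,Z)$ lies in a known cube, and every $\theta\in\Theta$ equals $\tilde f$ for some $f$ in a Hölder ball of smoothness greater than $(d_X+d_Z)/2$. The ball has uniform entropy $o(\varepsilon^{-2})$, so item 1 applies. Uniform nets of the ball can be used in the proof, and the weights then do not depend on the unknown law.

## 3 Comparison with the Kernel Test

Let $\mathcal S:\mathbb H\to\mathcal L$ be the centering map $f\mapsto\tilde f$. For a direction $\theta$, put
$$\operatorname{eff}(\theta)=\|\mathcal S^*\theta\|_{\mathbb H}^2\big/\|\mathcal S\|_{\rm op}^2\in[0,1].$$

**Proposition 9.** *The operator $\mathcal S$ is Hilbert–Schmidt, and $\sum_l\operatorname{eff}(\theta_l)<\infty$ for every orthonormal sequence $(\theta_l)$. Suppose $\mathbb E[G|Z]=0$ and that the conditions of Theorem 6 and of Theorem 10 of ZHYS hold. Let $1<\rho<1/\operatorname{eff}(\theta)$, and scale $G$ so that $\mathcal I=\rho z_\gamma^2$. As $\gamma\to0$, the limiting power of the ZHYS test tends to zero, while that of the proposed test tends to one.*

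Equality $\operatorname{eff}(\theta)=1$ holds only on the leading eigenspace of $\mathcal S\mathcal S^*$, which has finite dimension. Every bounded unit vector $\theta\in\mathcal L$ is the direction of a centered departure, namely $G=\Omega\theta-\mathbb E[\Omega\theta|Z]$. Hence the gain in sample size, at least $1/\operatorname{eff}(\theta)$ in the small-level limit, is unbounded over the alternatives of ZHYS whenever $\mathcal L$ has infinite dimension.

At a conventional level, the kernel test may still be the better one in its leading directions. The two can be combined by running it at level $(1-\kappa)\gamma$ and ours at level $\kappa\gamma$. Since $z_{\kappa\gamma}-z_\gamma\to0$, the combination keeps the small-level conclusions of Theorems 6 and 7.

## 4 Conclusion

The network accuracy that gives a CMI test nontrivial power at the parametric rate is also enough for the optimal constant, in every direction. The optimality is asymptotic and concerns small levels. Theorem 7 identifies the sets of directions on which the envelope can be attained uniformly. We have not studied the numerical performance of the test or the practical choice of the functions $f_j$ and $w_j$. Unbounded responses under known moment bounds are a natural next case.

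## Appendix: Proofs

We repeatedly use two standard facts. If $P\ll Q$ and $\Lambda=\log(dP/dQ)$, then for every event $A$ and every $x$,
$$P(A)\le P(\Lambda>x)+e^xQ(A).\tag{5}$$
If $V>0$ and $\mathbb E_QV\le1$, then Jensen's inequality gives
$$\mathbb E_P\log V\le\mathrm{KL}(P\|Q).\tag{6}$$

### A.1 Proof of Proposition 1

**Step 1: attainment.** Let $\mathcal Q$ be the set of all laws with $Q_{XZ}=P_{XZ}$. By the chain rule for KL divergence, the infimum defining $D(P)$ may be restricted to null laws in $\mathcal Q$.

Fix an interior point $y_c$ of $\mathcal Y$. For small $\kappa>0$, we can mix $\kappa P_{Y|XZ}$ with a point mass in $\mathcal Y$ so that the conditional mean equals $y_c$. The resulting law is null, so $D(P)\le\log(1/\kappa)$.

Write $m_Q=\mathbb E_Q[Y|X,Z]$ and consider the convex set
$$\mathcal A=\{(\tilde m_Q,t):Q\in\mathcal Q,\ t\ge\mathrm{KL}(P\|Q)\}\subset L_2(P_{XZ})^{d_Y}\times\mathbb R .$$
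This set is closed. Indeed, $\mathcal Q$ is weakly compact and KL divergence is weakly lower semicontinuous. Also, weak convergence of $Q$ implies weak $L_2$ convergence of the uniformly bounded functions $m_Q$, as one sees by testing against bounded continuous functions. A law $Q\in\mathcal Q$ is null exactly when $\tilde m_Q=0$. Hence $(0,D(P))\in\mathcal A$, and the infimum is attained.

Under the minimizer $Q$, we have $\mathbb E_Q[w|Z]=\bar w(\mathbb E_Q[Y|Z],Z)$. The ratio in (2) therefore has $Q$-mean at most one. By (6), the supremum in (2) is at most $D(P)$.

**Step 2: a multiplier.** Fix $\epsilon\in(0,1)$ and separate $(0,D(P)-\epsilon)$ strictly from $\mathcal A$. The coefficient of $t$ in the separating functional is positive, because $(0,D(P))\in\mathcal A$. After normalization we obtain $\lambda\in L_2(P_{XZ})^{d_Y}$ with $\mathbb E[\lambda|Z]=0$ and $\mathrm{KL}(P\|Q)+\mathbb E_Q[\lambda^\top Y]\ge D(P)-\epsilon$ on $\mathcal Q$. Since $Y$ is bounded, truncating and recentering gives a bounded $\lambda$ with $\mathbb E[\lambda|Z]=0$ and
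$$\mathrm{KL}(P\|Q)+\mathbb E_Q[\lambda^\top Y]\ge D(P)-2\epsilon\qquad\text{for all }Q\in\mathcal Q.\tag{7}$$

For each $(x,z)$, let $y_0$ be the lexicographically smallest minimizer of $\lambda^\top y$ on $\mathcal Y$, and put $v_0=-\lambda^\top y_0$. The function
$$\psi(v)=\mathbb E_P[(v+\lambda^\top Y)^{-1}\mid X=x,Z=z]$$
is continuous and decreasing on $(v_0,\infty)$, and $\psi(v_0+1)\le1$. Let $v(x,z)=\inf\{v>v_0:\psi(v)\le1\}$. This function is bounded and measurable. By monotone convergence $\psi(v)\le1$, with equality unless $v=v_0$.

Set $w=v+\lambda^\top y\ge0$. Define $Q\in\mathcal Q$ by the conditional law $w^{-1}P_{Y|XZ}+\{1-\psi(v)\}\delta_{y_0}$. Then $\mathrm{KL}(P\|Q)\le\mathbb E_P\log w$. Also $\mathbb E_Q[w|X,Z]=1$, because $w$ vanishes at $y_0$ whenever the added mass is positive. Thus $\mathbb E_Q[\lambda^\top Y]=1-\mathbb Ev$. Since $\bar w(y,Z)=\mathbb E[v|Z]$ for all $y$, (7) gives
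$$\Psi(w):=\mathbb E_P\log w+1-\mathbb E\max_y\bar w(y,Z)\ge D(P)-2\epsilon .$$

**Step 3: approximation.** We have $\Psi(w+\epsilon)\ge\Psi(w)-\epsilon$. For some $C$, the pair $(v+\epsilon-1,\lambda)$ takes values in the compact convex set
$$\{(a,b):\ \|(a,b)\|_2\le C,\ \ 1+a+b^\top y\ge\epsilon\text{ for all }y\in\mathcal Y\},$$
which contains the origin. Approximate this pair in $L_1(P_{XZ})$ by continuous functions with compact support, and project their values onto this set. The projection preserves continuity and compact support and does not increase the error. Then approximate uniformly by elements of $\mathbb H_0\times\mathbb H$.

On functions bounded below by $\epsilon/2$, the functional $\Psi$ is continuous in the $L_1$ norm of the coefficients. Hence some $w'\in\mathcal W$ has $\Psi(w')\ge D(P)-4\epsilon$. Since $\log x\le x-1$, the expectation in (2) at $w'$ is at least $\Psi(w')$. Letting $\epsilon\to0$ completes the proof. ∎

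### A.2 Proof of Proposition 2

Let $\xi_n=Y-\mathbb E_{P_n}[Y|X,Z]$ and $\phi_n=\Omega_n^{-1}(G-h)$. Both are uniformly bounded, and $\mathbb E(\phi_n^\top\xi_n)^2\to\mathcal I$. For $u\in[0,1]$ and large $n$, define
$$dP_n^u=\{1-(1-u)a_n\phi_n^\top\xi_n\}\,dP_n .$$
This law has the same $(X,Z)$ marginal as $P_n$, and conditional mean $g+a_nG-(1-u)a_n(G-h)$. Thus $P_n^1=P_n$, and $Q_n:=P_n^0$ is null with regression function $g+a_nh$.

The variable $\log(dP_n^u/dP_n^{u'})$ is uniformly $O(a_n)$. A second-order expansion shows that under $P_n^u$ it has
$$\text{mean }\ \tfrac12(u-u')^2a_n^2\mathcal I+o(a_n^2)\quad\text{and variance }\ (u-u')^2a_n^2\mathcal I+o(a_n^2).\tag{8}$$
In particular, $D(P_n)\le\mathrm{KL}(P_n\|Q_n)=a_n^2\mathcal I/2+o(a_n^2)$.

Conversely, $V=1+a_nf_G^\top(Y-g)$ has mean one under every null law with the given $(X,Z)$ marginal. Also $\mathbb E_{P_n}\log V=a_n^2\mathcal I/2+o(a_n^2)$. The matching lower bound follows from (6) and Proposition 1.

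If $\alpha=1/2$, then (8) and the Lindeberg theorem show that the log likelihood ratio of $n$ observations tends to $N(\mathcal I/2,\mathcal I)$ under $P_n$ and to $N(-\mathcal I/2,\mathcal I)$ under $Q_n$. The Neyman–Pearson lemma gives the envelope. ∎

### A.3 Proof of Theorem 4

**Lemma 10.** *For every law and every $f\in\mathbb H$, the scores $s_i(f)$ are i.i.d. given $\mathcal T$, and*
$$\big|\mathbb E[s_i(f)|\mathcal T]-\mathbb E[\tilde f^\top Y]\big|\le\|f\|_{\mathbb H}\delta_X\delta_Y,$$
$$\mathbb E\big[\{s_i(f)-\tilde f(X_i,Z_i)^\top(Y_i-g_Y(Z_i))\}^2\mid\mathcal T\big]\le8\|f\|_{\mathbb H}^2(\delta_X^2+\delta_Y^2+M^{-1}).$$

*Proof.* Let $\Delta(z)$ be the true conditional mean of $f(X,z)$ minus its mean under the generator. By (1), $\|\Delta(z)\|_2\le\|f\|_{\mathbb H}\|\hat g_X(z)-g_X(z)\|_{\mathbb H_X}$. Averaging over the generated points gives
$$\mathbb E[s_i(f)|\mathcal T]=\mathbb E[(\tilde f+\Delta)^\top(Y-\hat g_Y)|\mathcal T]=\mathbb E[\tilde f^\top Y]+\mathbb E[\Delta^\top(g_Y-\hat g_Y)|\mathcal T].$$
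The Cauchy–Schwarz inequality gives the first claim.

For the second, the first factor of $s_i(f)$ differs from $\tilde f$ by a vector with mean square at most $\|f\|_{\mathbb H}^2(\delta_X^2+M^{-1})$. Now use $\|Y-\hat g_Y\|_2\le1$ and $\|\tilde f\|_2\le2\|f\|_{\mathbb H}$. ∎

**Item 1.** Under $H_0$ we have $\mathbb E[\tilde f^\top Y]=0$. With $x=k\|f_j\|_{\mathbb H}$, the lemma gives
$$\mathbb E[A_{jk}|\mathcal T]\le\exp\{x\sqrt N\delta_X\delta_Y-\eta x^2\}\le e^{R_n}.\tag{9}$$

For $B_j$, condition also on $Z_i$ and the generated points, and put $y=g_Y(Z_i)$. Under $H_0$, the conditional mean of the $i$th ratio is at most
$$\frac{\bar w_j(y,Z_i)}{\hat w_{ji}(y)}\le1+\frac{|\bar w_j(y,Z_i)-\hat w_{ji}(y)|}{\inf w_j}.$$
Given $\mathcal T$, the right side has mean at most $1+C_j(\delta_X+M^{-1/2})$. Since $\delta_X\le\eta$ and $C_j\ge1$,
$$\mathbb E[B_j|\mathcal T]\le e^{-N\eta}.\tag{10}$$
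Therefore $\mathbb E[E_n|\mathcal T]\le e^{R_n}$, and Markov's inequality proves (3).

**Item 2.** Here $R_n=o_p(1)$ and $\mathbb P(\delta_X>\eta)\to0$, which gives the first assertion.

Let $(W_j)$ be a centered Gaussian sequence with the same covariances as the variables $\tilde f_j^\top(Y-g_Y)$. By Lemma 10 and the central limit theorem, any finite set of the sums $N^{-1/2}\sum_is_i(f_j)$ converges jointly to the corresponding $W_j$. The empirical second moments of the scores converge in probability to the covariances of the $W_j$. Expanding the logarithm, every finite partial sum of $\sum\pi_{jk}A_{jk}$ converges in law to the corresponding partial sum of
$$E_\infty=\sum_{j,k\ge1}\pi_{jk}\exp\{kW_j-k^2\operatorname{Var}(W_j)/2\}.$$
By (9), the omitted terms have conditional mean at most $e^{R_n}$ times their total weight. By (10), the terms $B_j$ are negligible. Hence $E_n\to E_\infty$ in law.

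The same argument shows that the conditional law of $E_n^*$ converges in probability to the law of $E_\infty$. Here the multiplier sums are exactly Gaussian, and each exponential has conditional mean one.

It remains to show that $E_\infty$ has no atoms. Choose $W_{j_0}$ with positive variance, and condition on the residuals of all the $W_j$ after regression on $W_{j_0}$. Then $E_\infty$ is a convex function of $W_{j_0}$, strictly convex where it is finite. It takes each finite value at most twice, and it is finite almost surely because its mean is $1/2$. By Pólya's theorem, $p_n^*$ converges in law to the uniform distribution. ∎

### A.4 Proof of Theorem 5

Put $a_n=1$ for a fixed alternative. In both cases $L_n\asymp na_n^2$, and Assumption 3 gives
$$n\,\delta_X^2(\delta_Y+a_n)^2\log n=o_p(L_n).\tag{11}$$
In particular $R_n=o_p(L_n)$.

**Step 1: lower bound at a fixed alternative.** Fix $j$. The logarithms of the ratios in $B_j$ are bounded and conditionally i.i.d. Since $w_j$ is affine in $y$,
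$$\mathbb E\big[\max_y|\hat w_{ji}(y)-\bar w_j(y,Z_i)|\ \big|\ \mathcal T\big]=O(\delta_X+M^{-1/2}).$$
Hence $n^{-1}\log B_j$ converges in probability to the expectation in (2) at $w_j$. That expectation is continuous in $w\in\mathcal W$ for the uniform norm. Since $E_n\ge\pi_jB_j/2$ for large $n$, Proposition 1 gives $-\log p_n\ge(1-o_p(1))L_n$.

**Step 2: lower bounds under $H_{1n}$.** Fix $j$, and put $\mu=\langle\tilde f_j,f_G\rangle_\Omega$ and $\sigma=\|\tilde f_j\|_\Omega$. Lemma 10 gives
$$\mathbb E[s_i(f_j)|\mathcal T]=a_n\mu+o_p(a_n),\qquad\mathbb E[s_i(f_j)^2|\mathcal T]=\sigma^2+o_p(1).\tag{12}$$
Take $k=\lceil a_n\sqrt{bN}\rceil$, which is admissible for large $n$, and put $\lambda=k/\sqrt N$. Both $\eta k^2$ and $\log(1/\pi_{jk})$ are $o(L_n)$. The event $p_n>e^{-bL_n}$ therefore implies
$$\sum_i\log\{1+\lambda s_i(f_j)\}\le(b+o(1))L_n .$$
For fixed $\tau>0$, (12) yields
$$\mathbb E[\{1+\lambda s_i(f_j)\}^{-\tau}|\mathcal T]=1-\tau\sqrt b\,a_n^2\mu+\tfrac12\tau(\tau+1)b\,a_n^2\sigma^2+o_p(a_n^2).$$
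By Markov's inequality and Proposition 2,
$$L_n^{-1}\log\mathbb P(p_n>e^{-bL_n}|\mathcal T)\le\tau b-2\tau\sqrt b\,\frac{\mu}{\mathcal I}+\tau(\tau+1)b\,\frac{\sigma^2}{\mathcal I}+o_p(1).$$

The functions $\tilde f_j$ are dense in $\mathcal L$, because $\mathbb H$ is dense in $L_2$, centering is an $L_2$ contraction, and the eigenvalues of $\Omega$ are at most one. So $\mu$ and $\sigma^2$ can both be made arbitrarily close to $\mathcal I$. With $\tau=(1-\sqrt b)/\sqrt b$, the right side approaches $-(1-\sqrt b)^2$. This is the lower bound in item 2. Since $b<1$ is arbitrary, it also gives the lower bound in item 1.

**Step 3: upper bounds.** We prove item 3, which applies to $p_n$ itself and so completes items 1 and 2.

Let $Q_n$ be the null law from Proposition 1 or Proposition 2. Hold $\mathcal T$ fixed and let the test observations follow $Q_n$. This leaves $\delta_X$ unchanged and increases $\delta_Y$ by at most $O(a_n)$. By (3) and (11), a competitor $p_n'$ satisfies
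$$Q_n(p_n'\le\gamma\mid\mathcal T)\le\gamma\exp\{o_p(L_n)\}\quad\text{for all }\gamma.\tag{13}$$
Under $P_n$, the log likelihood ratio of the test observations is $(1+o_p(1))L_n$. This follows from the law of large numbers in the fixed case and from (8) in the local case. Applying (5) with $x=(1+\epsilon)L_n$ gives $\mathbb P(p_n'\le e^{-(1+2\epsilon)L_n})\to0$.

For item 2, let $A=\{p_n'\le e^{-bL_n}\}$ and fix $0<u<\sqrt b$. By (8), under $P_n^u$ the log likelihood ratios against $Q_n$ and against $P_n$ are $(u^2+o_p(1))L_n$ and $((1-u)^2+o_p(1))L_n$. Inequalities (5) and (13) show that $P_n^u(A|\mathcal T)\to0$ in probability. Applying (5) to $A^c$ and the pair $(P_n^u,P_n)$ then gives, with probability tending to one,
$$P_n(A^c|\mathcal T)\ge\tfrac12\exp\{-((1-u)^2+\epsilon)L_n\}.$$
Now let $u\uparrow\sqrt b$ and $\epsilon\downarrow0$.

For an exactly valid p-value, the same argument applies unconditionally to all $n$ observations, with no exponential factor in (13). ∎

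### A.5 Proof of Theorem 6

Since $\alpha_1+\alpha_2>1/2$, (12) holds with $a_n=n^{-1/2}$. For fixed $j$ and $k$, the conditional Lindeberg theorem shows that $\log A_{jk}$ converges in law to $N(k\mu-k^2\sigma^2/2,\ k^2\sigma^2)$.

Write $t=t_\gamma$ and $x=k\sigma$. The test rejects whenever $\log A_{jk}\ge t^2/2+\log(1/\pi_{jk})$. Therefore
$$\liminf_n\mathbb P(p_n\le\gamma)\ge\Phi\Big(\frac\mu\sigma-t-\frac{(x-t)^2}{2x}-\frac{\log(1/\pi_{jk})}x\Big).$$

If $d_j\le1/2$, then $\sigma\in[1/2,3/2]$. The angle between $\tilde f_j$ and $\theta$ is acute and has sine at most $d_j$, so $\mu/\sigma\ge(1-d_j^2)\sqrt{\mathcal I}$. Choose $k=\lceil t/\sigma\rceil$. Then $t\le x\le t+3/2$ and $2k(k+1)\le8(t+1)^2$. This proves (4) with
$$\epsilon_\gamma=t-z_\gamma+\frac{9/8+\log\{8(t+1)^2\}}t .$$
For the last assertion, choose $j$ with $d_j^2\le\min(\kappa,1/4)$, and then take $\gamma$ small. ∎

### A.6 Proof of Theorem 7

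**Item 1.** Write $t=t_\gamma$ and $b_j=\log(1/\pi_j)/t+\epsilon_\gamma$. We use $z_\gamma\le t$ and the fact that $\Phi$ is 1-Lipschitz. If $\sqrt{\mathcal I}\le2t$, the envelope exceeds the right side of (4) by at most $2td_j^2+b_j$. If $\sqrt{\mathcal I}>2t$, that right side is at least $\Phi(t/2-b_j)$. At every signal strength, the gap is therefore at most
$$2td_j^2+\frac{\log(1/\pi_j)}t+\epsilon_\gamma+\Phi(-t/2).\tag{14}$$

For each $l\ge1$, take a $2^{-l}$-net of $\Theta$ with $\mathcal N_l=\mathcal N(2^{-l})$ points. Approximate each point within $2^{-l}$ by some $\tilde f_j$, and add $\{2l(l+1)\mathcal N_l\}^{-1}$ to the weight of that $j$. Spread the remaining mass $1/2$ over all indices, so that every weight is positive.

Given $\kappa>0$ and large $t$, choose $l$ with $\kappa/4<t4^{-l}\le\kappa$. Every $\theta\in\Theta$ then has an index $j$ with $2td_j^2\le8\kappa$ and
$$\log(1/\pi_j)\le\log\{2l(l+1)\mathcal N_l\}=o(4^l)=o(t).$$
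By (14), $\limsup_{\gamma\to0}S(\gamma)\le8\kappa$, and $\kappa$ is arbitrary.

**Item 2.** We split the rejection region according to a decoded direction, as in converse proofs for channel coding (Polyanskiy et al., 2010).

If the entropy condition fails, there are $c\in(0,1/16]$ and a sequence $\varepsilon\to0$ along which $\Theta$ contains $K=\lfloor e^{c/\varepsilon^2}\rfloor$ points $\theta_1,\dots,\theta_K$ at mutual distance at least $\varepsilon$. Put $z=\varepsilon^{-2}$ and $\gamma=\Phi(-z)$. With $\zeta=Y-\mathbb E_{P^0}[Y|Z]$, define
$$dP_{n,l}=\big(1+zn^{-1/2}\theta_l^\top\zeta\big)\,dP^0 .$$
For large $n$, these laws satisfy $H_{1n}$ with $G=z\Omega\theta_l$, direction $\theta_l$ and $\sqrt{\mathcal I}=z$. The envelope thus equals $1/2$. The samples are contiguous to those from $P^0$, and $g_Y$ moves by $O(n^{-1/2})$, so Assumption 3 continues to hold.

Let $\hat l$ maximize $T_l=n^{-1/2}\sum_{i=1}^n\theta_l(X_i,Z_i)^\top\zeta_i$. Under $P_{n,l}$, the difference $T_l-T_{l'}$ converges to $N(zd^2/2,d^2)$, where $d=\|\theta_l-\theta_{l'}\|_\Omega\ge\varepsilon$. Hence
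$$\limsup_nP_{n,l}(\hat l\ne l)\le Ke^{-z^2\varepsilon^2/8}\le e^{-z/16}.$$

Under $P^0$, the sizes of the $K$ tests $\varphi_{n,\gamma}\mathbf 1\{\hat l=l\}$ sum to at most $\gamma+o(1)$. Along a subsequence, one fixed $l$ therefore has size at most $\gamma/K+o(1)$. The Neyman–Pearson bound for $P^0$ against $P_{n,l}$, derived as in Section A.2, gives
$$\liminf_n\mathbb E_{P_{n,l}}\varphi_{n,\gamma}\le\Phi(z-z_{\gamma/K})+e^{-z/16}.$$
Since $\log K=cz+o(1)$, Mills' ratio gives $z_{\gamma/K}-z\to c$. We conclude that $\limsup_{\gamma\to0}S(\gamma)\ge1/2-\Phi(-c)>0$. ∎

### A.7 Proof of Proposition 9

Let $\zeta$ be the limiting residual in ZHYS, so that $\mathbb E[\zeta\zeta^\top|X,Z]=\Omega$. The random element
$$F=\{\mathcal K_X(X,\cdot)-g_X(Z)\}\otimes\mathcal K_Z(Z,\cdot)\otimes\zeta\in\mathbb H$$
is bounded and satisfies $\langle F,f\rangle_{\mathbb H}=\tilde f^\top\zeta$. Its covariance operator is therefore $\mathcal S^*\mathcal S$, which has finite trace. This proves the first assertion. Denote the eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$.

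In this notation, Theorems 9 and 10 of ZHYS give the limiting power of their test as $\mathbb P(c+T+V\ge q_\gamma)$, where:

- $c=\|\mathcal S^*f_G\|_{\mathbb H}^2$;
- $T=\sum_{s=1}^2\sum_i\lambda_i(\chi^2_{si}-1)$, with independent chi-square variables of one degree of freedom;
- $V$ is centered normal with variance $4\|\mathcal S\mathcal S^*f_G\|_\Omega^2\le4\lambda_1c$;
- $q_\gamma$ is the upper $\gamma$-quantile of $T$.

Since $T\ge\lambda_1\chi_{11}^2-2\sum_i\lambda_i$, we have $q_\gamma\ge\lambda_1z_\gamma^2-2\sum_i\lambda_i$ for $\gamma<1/2$. On the other hand, $c=\rho\operatorname{eff}(\theta)\lambda_1z_\gamma^2$ with $\rho\operatorname{eff}(\theta)<1$, and $T+V=O_p(z_\gamma)$. The limiting power therefore tends to zero.

The power of the proposed test tends to one by Theorem 6, applied with any $\kappa$ such that $(1-\kappa)\sqrt\rho>1$. ∎
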